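\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\EST}{\bm{EST}}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\bw}{\bm w}
\newcommand{\ba}{\bm a}
\newcommand{\bt}{\bm t}

\title{The Sharp Communication--Variance Trade-off\\ for Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed mean estimation when $n$ machines hold vectors in $\R^d$ at pairwise distance at most $y$, and must agree on an unbiased estimate of their mean. Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh showed that with $b=\Omega(d)$ bits per machine the optimal variance is $y^2 2^{-\Theta(b/d)}$. This leaves the exponent undetermined, and their scheme needs lattices for which they give no efficient decoder.

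We determine the optimal variance up to an absolute constant factor. With $\beta=\frac{nb}{(n-1)d}$, under the Euclidean norm it is
\[
\Theta\left(\frac{y^2}{(2^\beta-1)^2}+\frac{y^2}{2^{\beta}\sqrt n}\right)
\]
for all $n\ge2$, $d\ge1$ and $b\ge2$. In particular, the exponent halves once the variance falls below $y^2/n$. We obtain the corresponding formula for every $\ell_p$ norm. When $b$ exceeds a constant multiple of $d$, the bound is attained by an explicit algorithm which never fails, meets its bit budget on every run, and takes near-linear time. The lower bounds hold for interactive, randomized, variable-length protocols.
\end{abstract}

\section{Introduction}

In \emph{distributed mean estimation}, each of $n$ machines holds a vector $\bx_v\in\R^d$, and all of them must learn an estimate of $\bm\mu=\frac1n\sum_v\bx_v$ using little communication. This is the averaging step of data-parallel training. Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh \cite{DGMAA} showed that the cost of the problem is governed by the distance $y$ between the inputs, however large their norms may be. Their main result is that $\Theta(d\log q)$ bits per machine are necessary and sufficient for output variance $O(y^2/q)$.

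For a fixed budget of $b$ bits, the constant hidden in this statement becomes an exponent. Put $\beta=\frac{nb}{(n-1)d}$. Tracking constants in \cite{DGMAA}, the star algorithm there has variance $O(y^22^{-\beta})$ with $b$ bits in expectation. The lower bounds are $\Omega(y^22^{-2b/d})$ for a strict budget and $\Omega(y^22^{-3b/d})$ for an expected one. We show that none of these bounds is tight in general, and close the gap.

\paragraph{Contributions.} Our results are the following.
\begin{itemize}
\item We find the optimal variance for \emph{mean estimation} up to an absolute constant factor, for every budget $b\ge2$ and every $\ell_p$ norm. The main step is a lower bound showing that the cost of collecting the inputs and the cost of distributing the result \emph{add}, although they are paid at different precisions.
\item We attain the bound on the cubic lattice in near-linear time, with a strict budget and no probability of failure, once $b$ exceeds a constant multiple of $d$. The efficient variant in \cite[Theorem 5]{DGMAA} loses a factor $\log nd$ in variance and can fail.
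\item We show that the variance $O(y^2d^2/b^2)$ obtained in \cite[Section 7]{DGMAA} for $b\le d$ is optimal. The lower bound given there is only $\Omega(y^2)$ in this range.
\item For \emph{variance reduction} by a factor $q$, we identify the leading term $\frac d2\log_2q$ of the expected communication.
\end{itemize}

\subsection{Problem Definitions and Discussion}\label{sec:defs}

We use the two problems of \cite{DGMAA}. In \textsc{MeanEstimation}, $n\ge2$ machines know a number $y$, and their inputs are \emph{admissible}, meaning that $\|\bx_u-\bx_v\|\le y$ for all $u,v$. On admissible inputs the protocol must halt almost surely, and whenever it halts, all machines must output the same vector $\EST$. We require $\E[\EST]=\bm\mu$. The \emph{output variance} is the supremum of $\E\|\EST-\bm\mu\|^2$ over admissible inputs.

In \textsc{VarianceReduction}, the inputs are independent, with a common unknown mean $\bm\nabla$ and with $\E\|\bx_v-\bm\nabla\|^2\le\sigma^2$ for a known $\sigma$. A protocol has output variance $V$ and failure probability $\delta$ if there is a random vector $\EST$, with mean $\bm\nabla$ and $\E\|\EST-\bm\nabla\|^2\le V$, which all machines output with probability at least $1-\delta$.

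\paragraph{Distributed Model.} Any machine may send bits to any other, and both shared and private randomness are allowed. The \emph{history} of a machine is the sequence of bits it has sent and received so far. The history and the shared randomness determine its next action: to send a bit to a named machine, to receive a bit from a named machine, or to halt. The values of the bits it sends, and its output, may also depend on its input and private randomness. All maps are Borel measurable. A bit is transferred when the actions of two machines match.

This is the usual convention of communication complexity. It allows adaptive schedules and self-delimiting messages of any length, and it covers the algorithms of \cite{DGMAA}. It excludes signalling for free through silence, timing or the choice of addressee. A machine \emph{uses $b$ bits} if it sends at most $b$ bits and receives at most $b$ bits. As in \cite{DGMAA}, we do not count rounds.

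\paragraph{Vector Norms.} The norm $\|\cdot\|$ is an $\ell_p$ norm, $1\le p\le\infty$. Logarithms are to base two, $\log^+t=\max(0,\log t)$, and all implied constants are absolute. The norm enters our bounds only through
\[
\kappa=\min(p,\log 2d,n)\qquad\text{and}\qquad \nu=n/\kappa\ge1 .
\]
Thus $\nu=\Theta(n)$ under $\ell_1$ and $\ell_2$. Our statements are invariant under scaling. In all proofs we therefore take $y=1$ (or $\sigma=1$) and $\|\bx\|=d^{-1/p}\|\bx\|_p$, so that
\[
\|\bx\|_1/d\le\|\bx\|\le\|\bx\|_\infty .
\]
Running times count arithmetic operations, floors and biased coin flips, and $\tilde O(d)$ means $O(d\log^{O(1)}2d)$.

\subsection{Related Work}

Most work on mean estimation, following Suresh et al.\ \cite{SYKM}, asks only that a server learn the estimate. In that setting, Mayekar, Suresh and Tyagi \cite{MST} gave fast quantizers whose error depends on the distance to the server's side information. They are slightly biased, and are optimal up to a factor $\log\log n$ for $b\le d$. Further schemes exploiting closeness of the inputs appear in \cite{LW,SSRY,VM}. It is observed in \cite{MST} that the sublinear scheme of \cite{DGMAA} loses an extra factor $d/b$ compared with the server setting. Our results show that quadratic growth in $d/b$ is forced when all outputs must agree.

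Su and El Gamal \cite{SE} studied averaging of independent Gaussian sources when every node needs the result. Their general lower bound is a cut-set bound, about a factor of two below the cost of their star protocol. Yang, Grover and Kar \cite{YGK} improved on cut-set bounds for tree networks.

For \emph{exact} sums, ring all-reduce sends $2(n-1)$ symbols per symbol of the sum \cite{PY}; see \cite{Yang} for general topologies. Zhou and Sun \cite{ZS} left open whether coding can do better. The no-collusion case of a recent theorem of Sun \cite[Theorem 2]{Sun} shows that this total is optimal for sums over a finite field with fixed-length messages. That is the closest precedent for our main lower bound, and we claim no novelty for the factor two in the exact setting. Earlier information-theoretic bounds for parity in peer-to-peer models are in \cite{KRU,RU}. These exact results do not give the trade-off for an approximate real mean, where errors average out and the inputs need not be recoverable from the messages.

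Several of our ingredients are classical. The quantizer combines syndrome coding \cite{Wyner}, the use of one code per binary digit \cite{LS}, and concatenation \cite{Forney}. The summation procedure is a carry-save version of ring all-reduce. The sublinear algorithm uses random ball partitions \cite{CCGGP}. The matching lower bound adapts to interactive protocols a volume argument used for rounding schemes \cite{DGK,VDPRV}.

\section{Our Results}

Let $V(b)$ be the infimum of the output variance over \textsc{MeanEstimation} protocols in which, on every admissible input, each machine uses $b$ bits in expectation.

\begin{theorem}\label{thm:main}
For all $n\ge2$, $d\ge1$, $1\le p\le\infty$ and $b\ge2$, with $\beta=\frac{nb}{(n-1)d}$,
\[
V(b)=\Theta\left(\frac{y^2}{(2^\beta-1)^2}+\frac{y^2}{2^\beta\sqrt\nu}\right).
\]
\end{theorem}

There are three regimes. The variance is of order $y^2d^2/b^2$ for $\beta\le1$, of order $y^24^{-\beta}$ for $1\le\beta\le\frac12\log\nu$, and of order $y^22^{-\beta}/\sqrt\nu$ beyond that. It is convenient to describe the last two by the inverse function
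\[
b^*(\epsilon)=\frac{n-1}{n}\,d\left(\log\frac y\epsilon+\log^+\frac{y}{\epsilon\sqrt\nu}\right),\qquad 0<\epsilon\le y .
\]
The first term pays for distributing the result to accuracy $\epsilon$. The second pays for collecting the inputs to accuracy $\epsilon\sqrt\nu$, which is enough because independent errors partly cancel.

\subsection{Lattice-Based Quantization}

The quantizer of \cite{DGMAA} rounds to a lattice with good packing and covering radii, and colors its points by reduction modulo $q$. We round to the cubic lattice under every norm, and obtain the separation between points of equal color from error-correcting codes.

\begin{theorem}\label{thm:quant}
Let $0<\epsilon\le y$. A party holding $\bx_u$ can send $d\log(y/\epsilon)+O(d)$ bits from which every party holding a vector within distance $y$ of $\bx_u$ recovers the same unbiased estimate of $\bx_u$. This estimate is always within distance $\epsilon$ of $\bx_u$. Encoding and decoding take time $O(d\log(y/\epsilon))+\tilde O(d)$.
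\end{theorem}

The construction is in Section \ref{sec:quant}.

\subsection{Upper Bounds}

Under $\ell_2$, one can reach $b^*(\epsilon)+O(d)$ bits in expectation by running the star algorithm of \cite{DGMAA} with different precisions in the two directions. Its leader, however, handles every message. In Section \ref{sec:alg} we balance the load to within $O(d)$ bits, for all $n$ and $d$, by adding the inputs one binary digit at a time.

\begin{theorem}\label{thm:upper}
For $0<\epsilon\le y$, \textsc{MeanEstimation} can be solved with output variance at most $\epsilon^2$, with each machine using $b^*(\epsilon)+O(d)$ bits on every run. No shared randomness is needed, and each machine takes time $O(d\log(y/\epsilon))+\tilde O(d)$.
\end{theorem}

Sections \ref{sec:vr} and \ref{sec:sub} treat random inputs and small budgets, respectively.

\begin{theorem}\label{thm:vr}
Let $p=2$, $1\le q\le n$ and $0<\delta\le1/n$. \textsc{VarianceReduction} can be solved with output variance $O(\sigma^2/q)$ and failure probability $\delta$, with each machine using $\frac d2\log q+O(d+\log(1/\delta))$ bits in expectation.
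\end{theorem}

\begin{theorem}\label{thm:subupper}
For $b\ge2$, we have $V(b)\le y^2(1+12d/b)^2$.
\end{theorem}

Theorem \ref{thm:subupper} extends the Euclidean result of \cite[Section 7]{DGMAA} to the other norms. We make no claim about running time for these two theorems.

\subsection{Lower Bounds}

Our main lower bound needs neither unbiasedness nor agreement. We write $\EST_v$ for the output of machine $v$.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le y$. Suppose a protocol has $\E\|\EST_v-\bm\mu\|\le\epsilon$ for every machine $v$ and every admissible input. Then on some admissible input the expected total number of bits sent is at least $n\,b^*(\epsilon)-O(nd)$.
\end{theorem}

For small budgets, the obstacle is agreement itself.

\begin{theorem}\label{thm:sublower}
If some fixed machine in a \textsc{MeanEstimation} protocol uses $b>0$ bits in expectation on every admissible input, then the output variance is at least $\dfrac{y^2}{16\,(2^{2b/d}-1)^2}$.
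\end{theorem}

\begin{theorem}\label{thm:vrlower}
For any protocol with the output variance and failure probability of Theorem \ref{thm:vr}, and any machine, there is an instance on which that machine receives at least $\frac d2\log q-O(d)$ bits in expectation.
\end{theorem}

These three bounds are proved in Section \ref{sec:lb}. We first deduce the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\psi(t)=\max(4^{-t},2^{-t}/\sqrt\nu)$. For $t\ge0$ and $\epsilon\le1$, the inequality $b^*(\epsilon)\le\frac{n-1}ndt$ is equivalent to $\epsilon^2\ge\psi(t)$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore give an absolute constant $c\ge1$ such that
\[
\psi(\beta+c)\le V(b)\le\psi(\beta-c)\qquad\text{whenever }\beta\ge c .
\]
Both sides have the claimed order. When $\beta<c$, the claimed expression is $\Theta(\beta^{-2})=\Theta(d^2/b^2)$, and so are the bounds of Theorems \ref{thm:subupper} and \ref{thm:sublower}.
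\end{proof}

\section{Quantization Method}\label{sec:quant}

We first color binary strings and then integer vectors. We use fast syndrome decoding of Reed--Solomon codes in the following form \cite{Justesen,GG}. Let $P>k$ be prime and let $2f<k$. The power sums $\sum_{i=1}^kw_ii^j$, $0\le j<2f$, of a vector $w\in\mathbb F_P^k$ can be computed in $\tilde O(k)$ field operations. If $w$ has at most $f$ nonzero entries, it can be recovered from these sums, deterministically, within the same bound.

\subsection{Lattice Coloring}

\begin{lemma}\label{lem:binary}
Let $0<\rho\le1$. Each $\bw\in\{0,1\}^d$ can be given a color of $O(d\rho\log(2/\rho))$ bits, so that $\bw$ can be recovered from its color and any $\bw'$ within Hamming distance $\rho^2d$ of it. Coloring and recovery are deterministic and take time $\tilde O(d)$.
\end{lemma}

\begin{proof}
If $\rho>1/4$, use $\bw$ itself as the color. Otherwise let $\ell=\lceil\frac12\log2d\rceil$, pad with zeros, and cut $\bw$ into $k=\lceil d/\ell\rceil$ blocks of length $\ell$. Note that $k\ell\le2d$.

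Greedily label $\{0,1\}^\ell$ so that distinct words at distance at most $2\rho\ell$ have different labels. The number $K$ of labels is at most the size of a Hamming ball of that radius, so $K\le2^{\ell H_2(2\rho)}$, where $H_2$ is binary entropy. In time $O(\ell4^\ell)=\tilde O(d)$ we can compute the labeling and tabulate, for each word and label, a nearest word having that label.

The color has two parts. The first lists the label of each block, using $\lceil\log K\rceil\le2\log K$ bits per block. For the second, fix a prime $4d<P\le8d$, read the blocks as elements of $\mathbb F_P$, and list their first $2f$ power sums, where $f=\lfloor\rho d/\ell\rfloor$. Since $\log P=O(\ell)$, the total length is at most $4dH_2(2\rho)+O(\rho d)$.

To decode, replace each block of $\bw'$ by a nearest word with the announced label. This corrects every block with at most $\rho\ell$ errors. At most $\rho^2d/(\rho\ell)$ blocks have more, so at most $f$ blocks remain wrong. Subtracting power sums and applying Reed--Solomon decoding corrects those.
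\end{proof}

\begin{lemma}\label{lem:color}
For every $R\ge1$ there is a coloring $c_R$ of $\Z^d$ by strings of a fixed length $d\log R+O(d)$, such that $\bz$ can be recovered from $c_R(\bz)$ and any $\bx\in\R^d$ with $\|\bz-\bx\|_1\le Rd$. Coloring and recovery are deterministic and take time $O(d\log R)+\tilde O(d)$.
\end{lemma}

\begin{proof}
Write $\bz^{(j)}=\lfloor\bz/2^j\rfloor\bmod2$ for the $j$th digit vector. Let $\rho_j^2=\min(1,2^{1-j}R)$, and let $J$ be least with $\rho_J^2d<1$. For each $0\le j<J$, include the color of $\bz^{(j)}$ from Lemma \ref{lem:binary} with parameter $\rho_j$. At most $\log R+2$ indices have $\rho_j=1$, and each costs $d$ bits. Along the remaining $O(\log2d)$ indices $\rho_j$ decreases geometrically, so together they cost $O(d)$ bits.

Suppose the decoder knows $\bz\bmod2^j$, as it does for $j=0$. Let $\hat\bz$ be an integer vector with these residues which is nearest to $\bx$ in each coordinate. Then $\hat z_i=z_i$ unless $|z_i-x_i|\ge2^{j-1}$, and there are at most $\rho_j^2d$ such coordinates. For $j<J$, the decoder can therefore recover $\bz^{(j)}$ from $\hat\bz^{(j)}$, and so learns $\bz\bmod2^{j+1}$. For $j=J$ we have $\hat\bz=\bz$.
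\end{proof}

\subsection{Encoding and Decoding}

Let $\rnd(\bx)\in\Z^d$ be obtained by rounding each coordinate of $\bx$ up or down at random, so that $\E[\rnd(\bx)]=\bx$.

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Send $c_R(\bz)$, where $\bz=\rnd(\bx_u/\epsilon)$ and $R=1+1/\epsilon$. If $\|\bx_u-\bx_v\|\le1$, then $\|\bz-\bx_v/\epsilon\|_1\le Rd$, so the holder of $\bx_v$ recovers $\bz$. The estimate $\epsilon\bz$ is unbiased, and $\|\epsilon\bz-\bx_u\|\le\|\epsilon\bz-\bx_u\|_\infty\le\epsilon$.
\end{proof}

\section{Mean Estimation Algorithm}\label{sec:alg}

The machines first agree on a coarse anchor $\ba$. They then round their offsets from $\ba$, add these exactly, and distribute only the leading digits of the sum.

Arrange the machines in a directed ring, with indices taken modulo $n$. To \emph{broadcast} a message is to relay it along $n-1$ consecutive links. Integer vectors are kept in \emph{registers}. In a \emph{sweep}, a token $\bt\in\{0,1\}^d$ visits each register $\bw$ in turn, and the machine holding the register performs
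\[
(\bw,\bt)\gets\bigl(\lfloor(\bw+\bt)/2\rfloor,\ (\bw+\bt)\bmod2\bigr).
\]
Suppose some consecutively visited registers have sum $\bm U$ before the sweep and $\bm U'$ after it, and that the token enters them as $\bt_{\rm in}$ and leaves as $\bt_{\rm out}$. Telescoping gives
\begin{equation}\label{eq:sweep}
\bm U+\bt_{\rm in}=2\bm U'+\bt_{\rm out}.
\end{equation}

The algorithm has integer parameters $m,L\ge0$. We put $g=\lceil\log n\rceil$ and $s=m+g-L$, and require $s\ge0$.

\begin{algorithm}[H]
\caption{\textsc{RingMean}$(m,L)$}\label{alg:ring}
\begin{algorithmic}[1]
\State Machine $1$ sets $\ba=\lfloor\bx_1\rfloor$ and broadcasts $c_2(\ba)$. Each machine $v$ decodes it using $\bx_v$.
\State Each $v$ puts $\bz_v=\rnd(2^m(\bx_v-\ba))$ in a register. List the registers in the order $1,\dots,n$.
\For{$j=0,\dots,m+g-1$}
\State Let $\bm\theta_j$ be uniform in $\{0,1\}^d$ if $j<s$, and zero otherwise.
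\If{$j<m$}
\State Sweep through machines $j+1,\dots,j+n$, with initial token $\bm\theta_j$.
\Else
\State Split the list into consecutive pairs, possibly ending with a singleton.
\State Send each group to a new host, which replaces it by one register holding its sum.
\State Sweep through the new list in order, with initial token $\bm\theta_j$.
\EndIf
\State Let $\bm r_j$ be the final token. If $j\ge s$, broadcast it.
\EndFor
\State Broadcast the single remaining register $\bw$.
\State All machines output $\EST=\ba+\frac1{n2^m}\bigl(2^{m+g}\bw+\sum_{j=s}^{m+g-1}2^j\bm r_j\bigr)$.
\end{algorithmic}
\end{algorithm}

The machine which starts sweep $j$ draws $\bm\theta_j$ privately. The last $g$ iterations create $\sum_{l=1}^g\lceil n/2^l\rceil\le2n$ registers, and we assign hosts in advance so that each machine hosts at most two of them. Line 1 always succeeds, since $\|\ba-\bx_v\|\le2$ for all $v$.

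\begin{lemma}\label{lem:variance}
The output satisfies $\E[\EST]=\bm\mu$ and $\E\|\EST-\bm\mu\|^2=O(4^{-m}/\nu+4^{-L})$.
\end{lemma}

\begin{proof}
Let $\bz=\sum_v\bz_v$ and $\bm\theta=\sum_{j<s}2^j\bm\theta_j$. The vector $\bm\theta$ is uniform in $\{0,\dots,2^s-1\}^d$ and independent of $\bz$. Applying \eqref{eq:sweep} to all registers in each iteration gives
\[
\bz+\bm\theta=2^{m+g}\bw+\sum_{j<m+g}2^j\bm r_j .
\]
So the bracket in the last line of the algorithm equals $2^s\lfloor(\bz+\bm\theta)/2^s\rfloor$. Given $\bz$, this has mean $\bz$ and differs from $\bz$ by less than $2^s$ in each coordinate. Hence
\[
\EST-\bm\mu=\frac{\bm\xi}{n2^m}+\bm\eta,\qquad\text{where}\quad \bm\xi=\sum_v\bigl(\bz_v-2^m(\bx_v-\ba)\bigr).
\]
Here $\bm\xi$ and $\bm\eta$ have mean zero, and $\|\bm\eta\|_\infty\le2^s/(n2^m)\le2^{1-L}$.

Each coordinate of $\bm\xi$ is a sum of $n$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, $(\E|\xi_i|^r)^{1/r}=O(\sqrt{nr})$ for $r\ge2$. Take $r=\max(2,\min(p,\log2d))$. Since $r\ge p$ or $r\ge\log2d$, we have $\|\bm\xi\|\le2(\frac1d\sum_i|\xi_i|^r)^{1/r}$. Jensen's inequality gives $\E\|\bm\xi\|^2=O(nr)$. Also $\|\bm\xi\|\le n$ always, so $\E\|\bm\xi\|^2=O(n\kappa)=O(n^2/\nu)$.
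\end{proof}

\begin{lemma}\label{lem:register}
After $m+l$ iterations, $0\le l\le g$, each register $\bw$ descends from an interval $I$ of at most $2^l$ machines, and
\[
\|\bw\|_1\le2d+2^{-l}\sum_{v\in I}\|\bx_v-\ba\|_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sweep}, a sweep halves the sum of any consecutively visited registers, up to an error of $1/2$ in each coordinate. Apply this first to a single register. After $m$ sweeps, the register $\bw_v$ of machine $v$ is within $\ell_\infty$ distance $1-2^{-m}$ of $2^{-m}\bz_v$, and hence within $1$ of $\bx_v-\ba$.

In each of the next $l$ sweeps, the registers descending from machines in $I$ are visited consecutively, and merging does not change their sum. So $\bw$ is within $\ell_\infty$ distance $1$ of $2^{-l}\sum_{v\in I}\bw_v$, and within $2$ of $2^{-l}\sum_{v\in I}(\bx_v-\ba)$.
\end{proof}

Thus every register which is ever transmitted has $\ell_1$ norm at most $4d$. We send it as $c_4(\bw)$, which has $O(d)$ bits and is decoded using the zero vector.

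\begin{lemma}\label{lem:cost}
Each machine uses $\frac{n-1}nd(m+L)+O(d)$ bits.
\end{lemma}

\begin{proof}
Each of the first $m$ sweeps uses all ring links but one, and the omitted link advances by one position each time. So each link carries at most $m-\lfloor m/n\rfloor\le\frac{n-1}nm+1$ of these tokens.

Exactly $L$ final tokens are broadcast. Say $L_1$ of them have $j<m$, and the other $L_2\le g\le n$ have $j\ge m$. For the former the omitted link again advances by one each time. So each link carries at most $\frac{n-1}nL_1+1+L_2\le\frac{n-1}nL+2$ final tokens. Each token has $d$ bits, and each machine has one incoming and one outgoing link.

What remains is the anchor, the transmitted registers, and the last $g$ sweeps. A machine holds at most three registers during those iterations, and each takes part in at most one of those sweeps. This traffic therefore amounts to $O(1)$ messages of $O(d)$ bits per machine.
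\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $L=\lceil\log(1/\epsilon)\rceil+c$ for a large integer constant $c$, and $m=\max(0,L-\lfloor\frac12\log\nu\rfloor)$. Then $s\ge0$ and $4^{-m}/\nu\le4^{-L}$, so the variance is at most $\epsilon^2$ by Lemma \ref{lem:variance}. Lemma \ref{lem:cost} gives the communication bound. Each machine performs $O(L)$ vector operations and calls Lemma \ref{lem:color} a constant number of times, with $R\le4$.
\end{proof}

\section{Application to Variance Reduction}\label{sec:vr}

With random inputs, the anchor may be too far away to decode. Following \cite[Section 5]{DGMAA}, we detect this and retry with a larger radius. We use hashing for the detection.

\begin{proof}[Proof of Theorem \ref{thm:vr}]
Choose a uniformly random leader $u$, and let $\ba=\lfloor\bx_u\rfloor$. Replace line 1 of Algorithm \ref{alg:ring} by the following exchange with each $v\ne u$. In stage $k=0,1,\dots$, the leader sends $c_{2^k}(\ba)$, together with the value at $\ba$ of a fresh shared random function with $k+\lceil\log(2n/\delta)\rceil$ output bits. Machine $v$ accepts if decoding yields a point $\ba_v$ with the right hash and with $\|\ba_v-\bx_v\|_1\le2^kd$. It reports its decision with one bit. The leader sets $\ba_u=\ba$.

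The probability that any machine accepts a wrong point is at most $n\sum_k2^{-k}\delta/(2n)=\delta$. The exchange ends no later than the first stage with $2^k\ge\|\ba-\bx_v\|$. For every choice of leader, $\E\|\ba-\bx_v\|\le3$. So stage $k$ is reached with probability $O(2^{-k})$, and $\E\|\ba_v-\bx_v\|_1=O(d)$, counting failed runs too. Each exchange therefore costs $O(d+\log(1/\delta))$ bits in expectation, and a given machine takes part in fewer than two exchanges in expectation.

Run the rest of the algorithm with $m=0$ and $L=\lceil\frac12\log q\rceil\le g$, each machine using its own $\ba_v$. Send registers in signed unary, using $O(d+\|\bw\|_1)$ bits. Lemma \ref{lem:register} and its proof hold with $\ba_v$ in place of $\ba$, so this is $O(d)$ in expectation. The count in Lemma \ref{lem:cost} now gives the communication bound.

Unless a wrong anchor is accepted, the output equals that of the run in which every machine is given $\ba$. Lemma \ref{lem:variance} does not use admissibility once the anchor is common. Given the inputs, that run thus has mean $\bm\mu$ and variance $O(1/n+1/q)$. Finally, $\bm\mu$ has mean $\bm\nabla$ and variance at most $1/n\le1/q$.
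\end{proof}

\section{Sublinear Communication}\label{sec:sub}

Write $B_r(\bx)$ for the closed ball of radius $r$ about $\bx$.

\begin{proof}[Proof of Theorem \ref{thm:subupper}]
Let $R=12d/b$. The shared randomness specifies a uniformly random leader $u$ and independent unit-intensity Poisson processes $P_1,P_2,\dots$ on $\R^d\times[0,\infty)$. We regard the last coordinate as time. Let $f_i(\bx,r)$ be the location of the earliest point of $P_i$ in $B_r(\bx)$. It is uniform in that ball.

The leader finds the first $i$ with $f_i(\bx_u,R+2)\in B_R(\bx_u)$, and broadcasts $i$ in a prefix code of length at most $1+2\log i$. Machine $v$ outputs $f_i(\bx_v,R+1)$. Since
\[
B_R(\bx_u)\subseteq B_{R+1}(\bx_v)\subseteq B_{R+2}(\bx_u),
\]
all machines output the same point. Given $u$, it is uniform in $B_R(\bx_u)$. So it has mean $\bm\mu$ and lies within $R+1$ of $\bm\mu$. The index $i$ is geometric with mean $(1+2/R)^d$. By Jensen's inequality the expected message length is at most $1+2d\log(1+2/R)\le1+6d/R\le b$.
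\end{proof}

\section{Lower Bounds}\label{sec:lb}

We write $H$ for entropy and $h$ for differential entropy. Besides their basic properties and Kraft's inequality, we use the following standard results \cite{CT,Schneider}.
\begin{itemize}
\item \emph{Entropy power inequality.} For independent random vectors $Y_j$ in $\R^d$ with bounded supports and bounded densities, $2^{2h(\sum_jY_j)/d}\ge\sum_j2^{2h(Y_j)/d}$.
\item \emph{Blaschke--Santal\'o inequality.} If $K,K^\circ\subset\R^D$ are the unit balls of a norm and its dual, then $\Vol(K)\Vol(K^\circ)$ is at most its value for the Euclidean norm, and so at most $(2\pi e/D)^D$.
\item \emph{Brunn--Minkowski inequality.} For a nonempty measurable $A\subset\R^d$ and an open ball $B$ of any norm, $\Vol(A+B)^{1/d}\ge\Vol(A)^{1/d}+\Vol(B)^{1/d}$.
\end{itemize}
We also use the maximum entropy bound. For a norm $\Phi$ on $\R^D$ with unit ball $K$,
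\begin{equation}\label{eq:maxent}
h(Y)\le\log\Vol(K)+D\log\bigl(e\,\E\Phi(Y)\bigr).
\end{equation}
This follows by comparing $Y$ with the density $\lambda^De^{-\lambda\Phi}/(D!\Vol(K))$ for $\lambda=D/\E\Phi(Y)$. The unit ball of our normalized norm has volume at most $(2d)^d/d!\le(2e)^d$, so in $\R^d$
\begin{equation}\label{eq:maxent2}
h(Y)\le d\log\bigl(2e^2\,\E\|Y\|\bigr).
\end{equation}

\subsection{An Information Inequality for Message Passing}

Consider a deterministic protocol. Whenever several transfers are ready, perform the one whose sender has least index. The \emph{transcript} $\Pi$ is the resulting sequence of all transferred bits. By induction, a prefix of $\Pi$ determines all current histories, and hence the next sender and receiver. It follows that the inputs producing a given transcript form a product set. Let $C_v$ be the final history of machine $v$.

The first sum in the next lemma measures what the machines learn about a target $W$. The other terms charge for communication which remains unpredictable even when $W$ is known.

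\begin{lemma}\label{lem:info}
Run a deterministic protocol on random inputs $X_1,\dots,X_n$, and suppose $T=\E|\Pi|$ is finite. For any random vector $W$ on the same probability space,
\[
T\ge\sum_vI(W;C_v\mid X_v)+2H(\Pi\mid W)-\sum_vI(X_v;\Pi\mid W).
\]
\end{lemma}

\begin{proof}
Given $X_v$, the history $C_v$ is determined by the string of bits that $v$ receives, and the possible strings form a prefix-free set. So $v$ receives at least $H(C_v\mid X_v)$ bits in expectation. Each bit has one receiver, and therefore
\begin{equation}\label{eq:received}
T\ge\sum_vH(C_v\mid X_v)=\sum_vI(W;C_v\mid X_v)+\sum_vH(C_v\mid W,X_v).
\end{equation}

For an unfinished transcript $\pi$, let $E_\pi$ be the event that $\Pi$ begins with $\pi$. Let $M_\pi$ be the next bit and $r(\pi)$ its receiver. Put
\[
\alpha_\pi=\Pr[E_\pi]\,H(M_\pi\mid W,E_\pi),\qquad \alpha_{\pi,v}=\Pr[E_\pi]\,H(M_\pi\mid W,X_v,E_\pi).
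\]
By the chain rule, $H(\Pi\mid W)=\sum_\pi\alpha_\pi$ and $H(\Pi\mid W,X_v)=\sum_\pi\alpha_{\pi,v}$. These sums are at most $T$.

Expand $H(C_v\mid W,X_v)$ in the same way, over unfinished histories $c$ of $v$. If the action after $c$ is to receive, then the event that $C_v$ begins with $c$ is almost surely a disjoint union of events $E_\pi$. These are the $\pi$ for which $r(\pi)=v$ and the history of $v$ is $c$. Conditioning on which of them occurs cannot increase entropy, so
\[
H(C_v\mid W,X_v)\ge\sum_{\pi:\,r(\pi)=v}\alpha_{\pi,v}.
\]

Now $\alpha_{\pi,v}=0$ when $v$ is the sender, and $\alpha_{\pi,v}\le\alpha_\pi$ for each of the $n-2$ machines which neither send nor receive. Hence $\alpha_{\pi,r(\pi)}\ge\sum_v\alpha_{\pi,v}-(n-2)\alpha_\pi$. Summing over $\pi$ gives
\begin{align*}
\sum_vH(C_v\mid W,X_v)&\ge\sum_vH(\Pi\mid W,X_v)-(n-2)H(\Pi\mid W)\\
&=2H(\Pi\mid W)-\sum_vI(X_v;\Pi\mid W).
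\end{align*}
Substitute this into \eqref{eq:received}.
\end{proof}

\subsection{Entropy and Sums of Independent Vectors}

We next show that a sum of independent vectors can be predicted well only if its terms have small entropy. A volume estimate supplies the correct dependence on $p$. Bounding volume by an average over random signs is an idea of Milman and Pajor \cite{MP}.

\begin{lemma}\label{lem:volume}
Let $r$ be a positive integer with $r\le p$ and $4^r\le8d$. On real $d\times r$ matrices define the norm $\Phi(A)=2^{-r}\sum_{\bm s\in\{\pm1\}^r}\|A\bm s\|$. Its unit ball $K$ satisfies $\Vol(K)^{1/(dr)}=O(1/r)$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be a uniformly random $d\times r$ sign matrix. Let $m_{\bm s}$ count its rows equal to $\bm s$, and let $M=\max_{\bm s}m_{\bm s}$. Each $m_{\bm s}$ has mean $d2^{-r}$, and their variances sum to at most $d$. So $\E M\le d2^{-r}+\sqrt d\le4d2^{-r}$.

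For any matrix $A$, grouping rows and using H\"older's inequality gives
\[
\langle A,\Sigma\rangle=\sum_{\bm s}\ \sum_{i:\,\Sigma_i=\bm s}(A\bm s)_i\le\sum_{\bm s}M^{1-1/p}d^{1/p}\|A\bm s\|=2^rM^{1-1/p}d^{1/p}\,\Phi(A).
\]
By Jensen's inequality, the dual norm therefore has $\E\Phi^*(\Sigma)\le4\cdot2^{r/p}d\le8d$.

Put $D=dr$ and let $U$ be uniform in $[-1,1]^D$. Rounding its entries to signs, independently and without bias, produces a copy of $\Sigma$. So $\E\Phi^*(U)\le8d$ by convexity. By Markov's inequality, $16dK^\circ$ contains at least half of the cube, which gives $\Vol(K^\circ)\ge\frac12(8d)^{-D}$. The Blaschke--Santal\'o inequality now yields $\Vol(K)^{1/D}\le32\pi e/r$.
\end{proof}

\begin{lemma}\label{lem:sum}
There is an absolute constant $C$ with the following property. If $Y_1,\dots,Y_k$ are independent random vectors in $\R^d$ with bounded supports and bounded densities, and $\bm c\in\R^d$, then
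\[
\frac1{kd}\sum_jh(Y_j)\le\log\frac{C\,\E\|\sum_jY_j-\bm c\|}{\sqrt{k\min(p,\log2d,k)}} .
\]
\end{lemma}

\begin{proof}
Subtract an independent copy from each $Y_j$. This does not decrease its entropy, and the new sum has expected norm at most $2\E\|\sum_jY_j-\bm c\|$. We may thus assume that the $Y_j$ are symmetric and $\bm c=0$.

Let $r=\lceil\frac12\min(p,\log2d,k)\rceil$, which satisfies the hypotheses of Lemma \ref{lem:volume}. Let $t=\lfloor k/r\rfloor\ge k/(2r)$. Keep the $rt$ vectors of largest entropy, divide them into $r$ groups of size $t$, and let $G$ be the $d\times r$ matrix whose columns are the group sums. Apply the entropy power inequality and then the AM--GM inequality within each group. Since the columns are independent, this gives
\[
\frac{h(G)}{dr}\ge\frac1{kd}\sum_jh(Y_j)+\frac12\log t .
\]
By symmetry, $\E\Phi(G)$ is the expected norm of the sum of the kept vectors. This is at most $\E\|\sum_jY_j\|$, because the discarded vectors are independent of them and centered. So \eqref{eq:maxent} and Lemma \ref{lem:volume} give
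\[
\frac{h(G)}{dr}\le\log\frac{O(\E\|\sum_jY_j\|)}r .
\]
The lemma follows, as $r\sqrt t\ge\sqrt{kr/2}$.
\end{proof}

\subsection{The Cost of Accuracy}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $Z,N_1,\dots,N_n$ be independent and uniform in $[0,1]^d$, and give machine $v$ the input $X_v=Z+N_v$. These inputs are admissible. Put $S=\sum_vN_v$ and $W=(Z,S)$, so that $\bm\mu=Z+S/n$ is a function of $W$. Write $N_{-u}=(N_v)_{v\ne u}$.

We may assume that the expected communication on this distribution is finite. Fix all the randomness of the protocol, and let $T<\infty$ be the resulting expected communication. Let $\epsilon_v=\E\|\EST_v-\bm\mu\|$, and let $\bar\epsilon$ be the average of the $\epsilon_v$. We bound the terms of Lemma \ref{lem:info}, writing $J=H(\Pi\mid W)$.

\paragraph{Information about the mean.} Since $h(Z,X_v)=0$ and $X_v\in[0,2]^d$,
\begin{equation}\label{eq:shift}
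h(Z\mid X_v)\ge-d .
\end{equation}
Given $X_v$ and $N_{-v}$, the mean is a translate of $\frac{n-1}nZ$. So $h(\bm\mu\mid X_v)\ge d\log\frac{n-1}n+h(Z\mid X_v)\ge-2d$. The output of $v$ is a function of $(X_v,C_v)$, so \eqref{eq:maxent2} gives $h(\bm\mu\mid X_v,C_v)\le d\log(2e^2\epsilon_v)$. Subtracting and using concavity of the logarithm,
\begin{equation}\label{eq:down}
\sum_vI(W;C_v\mid X_v)\ge\sum_vI(\bm\mu;C_v\mid X_v)\ge nd\log\frac1{\bar\epsilon}-O(nd).
\end{equation}

\paragraph{Information about single inputs.} For any $u$, the pair $(W,N_{-u})$ determines all inputs, and hence $\Pi$. Therefore $J=h(N_{-u}\mid W)-h(N_{-u}\mid W,\Pi)$. Also $h(N_{-u}\mid W)=h(N_{-u},S)-h(S)=-h(S)\ge-d\log n$, since $S\in[0,n]^d$. Thus
\begin{equation}\label{eq:J}
-h(N_{-u}\mid W,\Pi)\le J+d\log n .
\end{equation}
Using $h(N_v\mid W)\le0$ and subadditivity of entropy, we obtain
\[
\sum_{v\ne u}I(X_v;\Pi\mid W)=\sum_{v\ne u}\bigl(h(N_v\mid W)-h(N_v\mid W,\Pi)\bigr)\le-h(N_{-u}\mid W,\Pi)\le J+d\log n .
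\]
Averaging over $u$ gives $\sum_vI(X_v;\Pi\mid W)\le\frac n{n-1}(J+d\log n)$, and so
\begin{equation}\label{eq:overlap}
2J-\sum_vI(X_v;\Pi\mid W)\ge\frac{n-2}{n-1}J-2d\log n .
\end{equation}

\paragraph{Entropy of the transcript.} Choose $u$ with $\epsilon_u\le\bar\epsilon$. Each transcript corresponds to a product set of inputs. So, given $(Z,\Pi)$, the $N_v$ are independent, and almost surely each is uniform on a subset of the cube of positive volume. Conditioning on $N_u$ as well leaves the law of $N_{-u}$ unchanged, and it fixes $\EST_u$. Under this conditioning, $n(\bm\mu-\EST_u)=\sum_{v\ne u}N_v-\bm c$ for a constant $\bm c$.

Apply Lemma \ref{lem:sum} with $k=n-1$, noting that $k\min(p,\log2d,k)\ge n\kappa/4$. Averaging over the conditioning by Jensen's inequality gives
\[
h(N_{-u}\mid W,\Pi)\le h(N_{-u}\mid Z,\Pi)\le(n-1)d\log\bigl(2C\bar\epsilon\sqrt\nu\bigr).
\]
Together with \eqref{eq:J} and $J\ge0$, this shows that
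\begin{equation}\label{eq:up}
J\ge(n-1)d\log^+\frac1{\bar\epsilon\sqrt\nu}-O(nd).
\end{equation}

\paragraph{Combining the bounds.} By Lemma \ref{lem:info}, \eqref{eq:down}, \eqref{eq:overlap} and \eqref{eq:up},
\[
T\ge nd\log\frac1{\bar\epsilon}+(n-2)d\log^+\frac1{\bar\epsilon\sqrt\nu}-O(nd).
\]
The right side is convex and decreasing in $\bar\epsilon$. When we average over the randomness of the protocol, we may therefore replace $\bar\epsilon$ by $\epsilon$. Since $\epsilon\le1\le\nu$, we have $\log\frac1\epsilon\ge\log^+\frac1{\epsilon\sqrt\nu}$, and the result is at least $n\,b^*(\epsilon)-O(nd)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vrlower}]
Use the same inputs. For each value of $Z$ they form a valid instance, with $\bm\nabla=Z+(\frac12,\dots,\frac12)$. Project the output of machine $v$ onto $[\frac12,\frac32]^d$. This does not increase its error, and bounds the error by $1$ even on failure. The expected error is then $O(q^{-1/2}+\delta)=O(q^{-1/2})$.

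Fix the randomness of the protocol, and let $\epsilon_v$ be the resulting expected error. By \eqref{eq:shift} and \eqref{eq:maxent2}, the expected number of bits received by $v$ is at least
\[
H(C_v\mid X_v)\ge h(Z\mid X_v)-h(Z\mid X_v,C_v)\ge-d-d\log(2e^2\epsilon_v).
\]
Averaging over the randomness and using convexity gives $\frac d2\log q-O(d)$.
\end{proof}

\subsection{The Cost of Agreement}

\begin{proof}[Proof of Theorem \ref{thm:sublower}]
Let the machine in question be machine $1$, and let the output variance be $\epsilon^2<\infty$. Give all machines the same input, uniform in a large cube $Q$. Fix all the randomness of the protocol; almost surely, the protocol then halts for almost every common input. For such an input $\bx$, let $C(\bx)$ be the history of machine $1$ and $F(\bx)$ the output.

Suppose $C(\bx)=C(\bx')$ and $\|\bx-\bx'\|\le1$. Give $\bx$ to machine $1$ and $\bx'$ to all others, which is admissible. Along this history, machine $1$ sends the same bits on $\bx$ as on $\bx'$. So the transcript is that of the run in which everyone holds $\bx'$. Machine $1$ outputs $F(\bx)$ and the others output $F(\bx')$, and hence $F(\bx)=F(\bx')$.

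Define cells $A_{c,f}=\{\bx\in Q:C(\bx)=c,\ F(\bx)=f\}$. For fixed $c$, distinct cells are at distance at least $1$. There are thus finitely many of them, and their open $\frac12$-neighborhoods are disjoint subsets of the $\frac12$-neighborhood $Q^+$ of $Q$. Discard cells of volume zero, and let $r_{c,f}$ be the radius of a ball with the same volume as $A_{c,f}$. By the Brunn--Minkowski inequality,
\[
\sum_f\Vol(A_{c,f})\Bigl(1+\frac1{2r_{c,f}}\Bigr)^d\le\Vol(Q^+).
\]
Final histories form a prefix-free set, so $\sum_c2^{-|c|}\le1$. Let $r$ be the radius associated with the cell containing the input. Multiplying by $2^{-|c|}$ and summing over $c$ gives
\begin{equation}\label{eq:kraft}
\E\Bigl[2^{-|C|}\Bigl(1+\frac1{2r}\Bigr)^d\Bigr]\le\frac{\Vol(Q^+)}{\Vol(Q)} .
\end{equation}

Among sets of a given volume, the mean distance to $f$ is smallest for a ball centered at $f$. So the mean error on $A_{c,f}$ is at least $\frac d{d+1}r_{c,f}\ge r_{c,f}/2$.

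Now include the randomness of the protocol in the expectations. Then \eqref{eq:kraft} still holds, $\E r\le2\epsilon$, and $\E|C|\le2b$. Take logarithms in \eqref{eq:kraft} and apply Jensen's inequality twice, using that $\log(1+\frac1{2r})$ is convex and decreasing in $r$. We obtain
\[
d\log\Bigl(1+\frac1{4\epsilon}\Bigr)\le2b+\log\frac{\Vol(Q^+)}{\Vol(Q)} .
\]
The last term tends to zero as $Q$ grows, and so $\epsilon\ge\frac1{4(2^{2b/d}-1)}$.
\end{proof}

\section{Conclusions}

We have determined the optimal variance of mean estimation with a common output, up to an absolute constant factor, in every $\ell_p$ norm. Above a constant number of bits per coordinate, it can be attained on the cubic lattice in near-linear time.

Our algorithm uses many rounds, and we have neither optimized its constants nor tested it experimentally. The trade-off under a bound on the number of rounds is not addressed here. Theorem \ref{thm:sublower} relies on the machines always agreeing, and it would be interesting to know how the sublinear regime changes when they may disagree with small probability.

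\end{document}
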